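# Which Data Does Thresholded Kernel Bayesian Inference Discard? A Zero–Half–One Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding regularization speeds up kernel Bayes' rule by deleting every training pair whose weight is not positive. We determine which pairs are deleted when the state kernel is a Matérn kernel of smoothness $\nu$ on $\mathbb R^d$. Put $s=\nu+d/2$. Among the training states outside the support of the prior, the deleted proportion tends to one if $\sin\pi s<0$, to zero if $\sin\pi s>0$ or $s=1$, and to exactly one half if $s\ge2$ is an integer. This holds for every compactly supported prior and every positive, locally Hölder sampling density. In the first case, thresholding recovers the support of the prior on bounded sets. The integer case concerns exponentially small weights, and we treat it through a Harnack inequality that comes from the randomness of the sample. The same law governs the signs of Gaussian process regression weights.

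## 1 Introduction

Kernel Bayes' rule [1] learns a likelihood from state–observation pairs and brings in the prior by reweighting those pairs. Some weights can be negative. Nishiyama et al. [2] proposed replacing negative weights by zero. Song, Zhu and Ren [3] showed that this *thresholding regularization* makes the posterior embedding the solution of a weighted regression problem, and proved consistency on finite state spaces. Xu et al. [4] obtained rates on general spaces, assuming that the density ratio lies in the reproducing kernel Hilbert space (RKHS).

One argument for thresholding in [3] is computational: many weights are observed to be negative but tiny, and their data points can be dropped. We ask which points are dropped, and how many. The question also has a Bayesian meaning. Exact conditioning gives no mass to states that the prior excludes, and one would like to know when the thresholded rule does the same.

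Consistency results say that the weights are small where the prior vanishes, which leaves their signs undetermined. Kanagawa et al. [5] observed a near balance of positive and negative weights in a simulation. The equivalent-kernel theory of Silverman [6], Nychka [7], and Sollich and Williams [8] exhibits oscillating lobes. However, an approximation with an additive error cannot identify signs where the weights are smaller than that error. We know of no earlier limit theorem for the proportion of negative weights.

We prove such a theorem for all Matérn kernels. For fractional order we find the leading term of the distant weights. Its sign comes from a parity property of fractional Laplacians, which Abatangelo, Jarohs and Saldaña [9] used to disprove maximum principles. For integer order that term vanishes, and we show that the two signs occur equally often. This second result requires no regularity of the prior or of its support.

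## 2 Preliminaries

### 2.1 Thresholding regularization

Let $(x_i,y_i)_{i=1}^n$ be the training pairs, with states $y_i\in\mathbb R^d$. Let $\psi$ be the feature map of the state kernel $k$, and $G_Y$ its Gram matrix. Given a prior embedding $\widehat\pi_Y=\int\psi\,d\Pi_n$, the weights of [1, 3] are
$$\beta=(G_Y+n\lambda I)^{-1}\big(\widehat\pi_Y(y_i)\big)_{i\le n}.\tag{1}$$
The $i$-th pair is *retained* if $\beta_i>0$ and *discarded* otherwise. The posterior embedding of [3, Proposition 2] is
$$\widehat m(x)=\Psi\big(K_X+\lambda'\operatorname{diag}(1/\beta_i)\big)^{-1}K_{:x}.\tag{2}$$
Here $\lambda'>0$. The features $\Psi=(\psi(y_i))$, the observation Gram matrix $K_X$ and the kernel vector $K_{:x}$ involve only retained pairs.

### 2.2 Matérn kernels

We take the stationary kernel with Fourier transform $(1+|\xi|^2)^{-s}$, where $s=\nu+d/2$ and $\nu>0$. Other length scales and amplitudes reduce to this one by rescaling. Its RKHS is the Sobolev space $H^s(\mathbb R^d)$.

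Let $P_n$ be the empirical law of the states and $\widehat{\mathcal C}$ their empirical covariance operator. Put $w=(\widehat{\mathcal C}+\lambda I)^{-1}\widehat\pi_Y$. Evaluating $(\widehat{\mathcal C}+\lambda I)w=\widehat\pi_Y$ at the data gives $\beta_i=w(y_i)/n$. Moreover, $w$ is the unique $H^s$ solution of
$$\lambda(1-\Delta)^sw+wP_n=\Pi_n.\tag{3}$$
Away from the origin, the convolution kernel of $(1-\Delta)^s$ is $-J$, where
$$J(y)=\frac{\Gamma(1+s)\sin\pi s}{\pi}\int_0^\infty(4\pi t)^{-d/2}e^{-t-|y|^2/4t}\,t^{-1-s}\,dt.\tag{4}$$
This is the Bessel potential formula, continued analytically from negative exponents.

### 2.3 The sampling model

The following assumption holds throughout.

**Assumption 1.** The states $y_1,y_2,\dots$ are i.i.d. with law $P$, whose density $p$ is positive and locally Hölder on $\mathbb R^d$. The prior $\Pi$ has compact support $S$. Each $\Pi_n$ is a probability measure on $S$, independent of the training states. The ridge satisfies $\lambda\asymp n^{-a}$ with $0<a<2s/d$.

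We write $h=\lambda^{1/2s}$ for the smoothing scale. The condition on $a$ says that $h\to0$ and $nh^d\to\infty$. It always allows $\lambda\asymp1/n$.

## 3 The signs of the weights

### 3.1 Fractional order

When $s$ is not an integer, the operator in (3) is nonlocal, so the prior acts directly on distant data.

**Theorem 1** (Proof in Appendix). *Let $s\notin\mathbb N$, let $K$ be compact, and let $0<\varepsilon<1$. There is a constant $R$ such that, almost surely for all large $n$, every $y_i\in K$ with $\operatorname{dist}(y_i,S)\ge Rh$ satisfies*
$$\beta_i=(1+\varepsilon_i)\,\frac{\lambda}{n\,p(y_i)}\int\frac{J(y_i-y)}{p(y)}\,\Pi_n(dy),\qquad|\varepsilon_i|\le\varepsilon.\tag{5}$$
*In particular, all these weights have the sign of $\sin\pi s$.*

On a compact set disjoint from $S$, the absolute weights therefore sum to $O(\lambda)$, even when all of them are negative. This agrees with the observation in [3].

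### 3.2 Integer order

The order $s=1$ occurs only for the exponential kernel on the line. The classical maximum principle settles this case.

**Proposition 1** (Proof in Appendix). *If $s=1$, then every $\beta_i$ is positive.*

Our main result covers all other integers.

**Theorem 2** (Proof in Appendix). *Let $s\ge2$ be an integer and let $U\subset\mathbb R^d\setminus S$ be open. Almost surely, for both choices of sign,*
$$\frac1n\#\{i:y_i\in U,\ \pm\beta_i>0\}\longrightarrow\frac12P(U).$$

The obstacle is that a typical point of $U$ lies about $1/h$ oscillations away from $S$. Sampling errors accumulate over that distance, and contributions from different parts of the prior can cancel. We therefore work locally, with three steps.

First, resampling one data point shows that the weights cannot be abnormally small near any location. This is in the spirit of rank-one averaging for random operators [10]. Second, the logarithmic size of $w$ is close to a semiconvex function, so it is nearly affine on most small cubes. Third, on such a cube $w$ is a damped plane wave times a polynomial of low degree, which has balanced signs. The use of growth bounds and polynomial approximation to study signs goes back to Donnelly and Fefferman [11].

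### 3.3 The number of discarded points

Define
$$D(s)=\begin{cases}0,&\sin\pi s>0\ \text{ or }\ s=1,\\ 1/2,&s\in\{2,3,\dots\},\\ 1,&\sin\pi s<0.\end{cases}$$

**Theorem 3** (Proof in Appendix). *Almost surely,*
$$\frac1n\#\{i:y_i\notin S,\ \beta_i\le0\}\longrightarrow D(s)\,(1-P(S)).$$
*Suppose also that the absolutely continuous part of $\Pi$ has positive density almost everywhere on $S$. Let $\Pi_n$ be either $\Pi$ or the empirical law of $l_n$ independent draws from $\Pi$, where $l_nh^d\to\infty$. Then $n^{-1}\#\{i:\beta_i\le0\}$ has the same limit in probability.*

The density condition is vacuous if $S$ has Lebesgue measure zero.

## 4 Thresholding as support recovery

**Corollary 1.** *Suppose $\sin\pi s<0$ and let $K$ be compact. There is a constant $R$ such that, almost surely for large $n$, every retained state in $K$ lies within $Rh$ of $S$. If $S$ can be covered by $O(h^{-d'})$ balls of radius $h$, then $O(nh^{d-d'})$ states in $K$ are retained. For every other $s$, each nonempty open subset of $\mathbb R^d\setminus S$ contains order $n$ retained states.*

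*Proof.* Apply Theorems 1 and 2 and Proposition 1. By the cell counts in Appendix A.1, each ball of radius $(R+1)h$ meeting $K$ contains $O(nh^d)$ states. ∎

Thus, when $\sin\pi s<0$, the posterior (2) assigns coefficient exactly zero to the excluded states in $K$, apart from a layer of width $O(h)$ around $S$. This holds for all observations, observation kernels and values of $\lambda'$ at once.

The results also quantify the computational saving. Under the conditions of Theorem 3, deleting points multiplies the cubic cost of solving (2) by $\big(1-D(s)(1-P(S))\big)^3$ in the limit. For integer order this factor is at least $1/8$, however concentrated the prior is.

## 5 Examples

**Common kernels.** The table gives the limiting proportion of excluded states that are discarded.

| | $\nu=1/2$ | $\nu=1$ | $\nu=3/2$ | $\nu=5/2$ |
|---|---|---|---|---|
| $d=1$ | 0 | 1 | 1/2 | 1/2 |
| $d=2$ | 1 | 1/2 | 0 | 1 |
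| $d=3$ | 1/2 | 0 | 1/2 | 1/2 |
| $d=4$ | 0 | 1/2 | 1 | 0 |

**A prior on a circle.** Take planar states, a prior supported on a circle, and $\lambda=1/n$. With $\nu=1/2$, only $O(n^{2/3})$ states survive in any bounded region. With $\nu=1$, asymptotically half of the sample survives. With $\nu=3/2$, all but $o(n)$ states survive.

**Gaussian process regression.** For $\Pi_n=\delta_y$ and fixed noise variance $n\lambda$, formula (1) gives the weights of the predictive mean at $y$. The proportion of responses that enter this prediction with a negative coefficient tends almost surely to $D(s)$.

## 6 Conclusions

For Matérn kernels, thresholding discards none, half or all of the states excluded by the prior, and the number $\nu+d/2$ decides which. Our results do not cover the Gaussian kernel or sampling densities of bounded support. They also do not cover the signed, data-dependent priors that arise inside a filtering recursion.

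## References

[1] K. Fukumizu, L. Song, A. Gretton. Kernel Bayes' rule. *NIPS*, 2011. arXiv:1009.5736.

[2] Y. Nishiyama, A. Boularias, A. Gretton, K. Fukumizu. Hilbert space embeddings of POMDPs. *UAI*, 2012.

[3] Y. Song, J. Zhu, Y. Ren. Kernel Bayesian inference with posterior regularization. *NIPS*, 2016. arXiv:1607.02011.

[4] L. Xu, Y. Chen, A. Doucet, A. Gretton. Importance weighting approach in kernel Bayes' rule. arXiv:2202.02474, 2022.

[5] M. Kanagawa, Y. Nishiyama, A. Gretton, K. Fukumizu. Filtering with state-observation examples via kernel Monte Carlo filter. *Neural Computation* 28, 2016.

[6] B. W. Silverman. Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* 12, 1984.

[7] D. Nychka. Splines as local smoothers. *Ann. Statist.* 23, 1995.

[8] P. Sollich, C. K. I. Williams. Using the equivalent kernel to understand Gaussian process regression. *NIPS*, 2004.

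[9] N. Abatangelo, S. Jarohs, A. Saldaña. On the maximum principle for higher-order fractional Laplacians. arXiv:1607.00929, 2016.

[10] B. Simon, T. Wolff. Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians. *Comm. Pure Appl. Math.* 39, 1986.

[11] H. Donnelly, C. Fefferman. Nodal sets of eigenfunctions on Riemannian manifolds. *Invent. Math.* 93, 1988.

[12] Yu. A. Brudnyi, M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.* 7, 1973.

## A Appendix

### A.1 The rescaled equation

The constants $C,c>0$ are deterministic and independent of $n$. They may depend on the model and on the compact sets involved, and may change between lines. Estimates are for large $n$.

Put $z_i=y_i/h$, $b(z)=p(hz)$, $W(z)=h^dw(hz)$ and $\mu=(nh^d)^{-1}\sum_i\delta_{z_i}$. Write $K_h=h^{-1}K$, and let $\Pi^h$ be the image of $\Pi_n$ under $y\mapsto y/h$. Then
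$$(h^2-\Delta)^sW+W\mu=\Pi^h,\qquad\beta_i=W(z_i)/(nh^d).\tag{6}$$
We have $W=\int G(\cdot,x)\,\Pi^h(dx)$, where
$$G(z,x)=h^d\langle\psi(hz),(\widehat{\mathcal C}+\lambda I)^{-1}\psi(hx)\rangle.$$
This kernel is symmetric, and $|G|\le Ch^{d-2s}$. A superscript $-i$ denotes the same objects with the atom at $z_i$ removed from $\mu$. They satisfy the same bound.

Partition $\mathbb R^d$ into cubic *cells* of side $\sigma=n^{-c_0}$, with $c_0>0$ so small that $nh^d\sigma^{d+2}\ge n^{c_0}$. Call $\mu$ *regular on $K$* if
$$\Big|\mu(I)-\int_Ib\Big|\le\sigma|I|$$
for every cell $I$ meeting $K_h$. By Bernstein's inequality, a given cell violates this with $\sigma/2$ in place of $\sigma$ with probability at most $2\exp(-cn^{c_0})$. Removing one atom changes $\mu(I)$ by $o(\sigma|I|)$.

Hence, almost surely, $\mu$ and all $\mu^{-i}$ are eventually regular on each fixed ball. We assume this below. In particular, every cell under consideration contains a sample point.

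For a constant $b_0>0$, let $\mathcal L=b_0+(h^2-\Delta)^s$, and let $E=E_{b_0}$ be the convolution kernel of $\mathcal L^{-1}$. As in equivalent-kernel arguments [7], we rewrite (6) as
$$W=E*\Pi^h-E*\big(W(\mu-b_0\,du)\big).\tag{7}$$
Let $N_\alpha[f](z)$ be the $C^{0,\alpha}$ norm of $f$ on $B(z,1)$, including the supremum norm. Put $\rho(z)=(1+|z|)^{-d-2s}$. We have
$$\rho(z-u)\rho(u-x)\le C\rho(z-x)\big(\rho(z-u)+\rho(u-x)\big),\tag{8}$$
and so $\rho*\rho\le C\rho$.

**Lemma 1.** *The following hold uniformly for small $h$ and for $b_0$ in a compact subset of $(0,\infty)$.*

*(a) We have $\int E=1/b_0$, and $N_{2\alpha}[E]\le C\rho$ for some $\alpha\in(0,1/2)$. For some $q>d+2s$ and all $|z|\ge1$,*
$$E(z)=b_0^{-2}h^{d+2s}J(hz)+O(|z|^{-q}),\qquad|\nabla E(z)|\le C\rho(z)/|z|.$$

*(b) Let $s\ge2$ be an integer. Then $\mathcal L=\prod_j(\zeta_j^2-\Delta)$ with $\operatorname{Re}\zeta_j>0$. Exactly two roots, $\gamma\pm i\omega$, have minimal real part, and $\gamma,\omega\asymp1$. With $r=|z|$,*
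$$N_1[E](z)\le Ce^{-\gamma r},\qquad|\nabla^2E(z)|\le C(1+r^{-1})e^{-\gamma r}.$$
*For $r\ge1$, each derivative of $E$ is $O(e^{-\gamma r})$, and*
$$r^{(d-1)/2}e^{\gamma r}E(z)=\operatorname{Re}(A_0e^{-i\omega r})+O(1/r),\qquad|A_0|\asymp1.\tag{9}$$
*The radial derivative of the remainder is also $O(1/r)$.*

*Proof.* (a) With $m=(h^2+|\xi|^2)^s$,
$$\widehat E=\frac1{b_0}-\frac m{b_0^2}+\frac{m^2}{b_0^2(b_0+m)}.$$
Away from the origin, the first two terms give $b_0^{-2}h^{d+2s}J(hz)$. By (4), $|J(y)|+|y||\nabla J(y)|\le C|y|^{-d-2s}$.

Choose an integer $q\in(d+2s,d+4s)$. Derivatives of order $q$ of the third term are $O((h+|\xi|)^{4s-q})$ for $|\xi|\le1$ and $O(|\xi|^{2s-q})$ otherwise. They are therefore bounded in $L^1$, so its kernel is $O(|z|^{-q})$. Multiplying by $\xi$ and taking $q+1$ derivatives bounds the gradient by $C|z|^{-q-1}$. Near the origin, use the integrability of $|\xi|^{2\alpha}\widehat E$ for $2\alpha<\min(1,2s-d)$.

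(b) At $h=0$, the roots are
$$\zeta_j=b_0^{1/2s}\Big(\sin\frac{(2j+1)\pi}{2s}+i\cos\frac{(2j+1)\pi}{2s}\Big),\qquad0\le j<s.$$
The claims about roots follow by continuity and conjugation symmetry. By partial fractions, $E$ is a linear combination, with nonzero coefficients, of the functions $r^{1-d/2}K_{d/2-1}(\zeta_jr)$. The large-argument expansion of the Bessel function gives all claims for $r\ge1$.

Near zero there are two cases. For odd $d$, the combination is meromorphic in $r$ and bounded, hence analytic in $r$. For even $d$, we have $2s\ge d+2$. Then $|\xi|\widehat E$ is integrable, and $\xi_i\xi_j\widehat E$ is a symbol of order at most $-d$, whose kernel is at worst logarithmic. In both cases $|\nabla E|\le C$ and $|\nabla^2E|\le C/r$. ∎

**Lemma 2.** *Let $B$ be a finite union of cells. Let $\tau$ be a signed measure on $B$ with $|\tau|(I)\le C|I|$ and $|\tau(I)|\le\eta|I|$ for each cell, where $\sigma\le\eta\le1$.*

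*(a) We have $N_\alpha[E*(f\tau)]\le C\eta^{\alpha/2}\,\rho*(1_BN_\alpha[f])$.*

*(b) Let $s\ge2$ be an integer and let $\log\Phi$ be $\gamma$-Lipschitz. If $N_1[f]\le\Phi$ on $B$, then $N_1[E*(f\tau)]\le C\sqrt\eta\,(1+|B|)\,\Phi$ everywhere.*

*Proof.* On each cell,
$$\Big|\int_Ig\,d\tau\Big|\le C|I|\big(\eta\sup_I|g|+\operatorname{osc}_Ig\big).$$
In (a), this bounds the local supremum norm by $C\eta^\alpha\rho*(1_BN_\alpha[f])$. Lemma 1 bounds $N_{2\alpha}$ by the same expression without $\eta^\alpha$. Interpolate between the two.

In (b), apply the cell estimate to $E(z-u)f(u)$ and $\nabla E(z-u)f(u)$, using $e^{-\gamma|z-u|}\Phi(u)\le\Phi(z)$. Cells within $\sqrt\sigma$ of $z$ contribute at most $C\sigma^{d/2}\Phi(z)$ in total. On each remaining cell, the oscillation is at most $C\sqrt\sigma\,\Phi(z)$. ∎

### A.2 Proofs

**Lemma 3.** *For every $s$ and every ball $K$ centered at the origin,*
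$$|G(z,x)|\le C\rho(z-x)+Ch^d\qquad(z\in K_h,\ x\in\mathbb R^d),$$
$$N_\alpha[G(\cdot,x)](z)\le C\rho(z-x)\qquad(z,x\in K_h).$$

*Proof.* Write $f=G(\cdot,x)$, $\bar\mu=\mu+du$ and $\vartheta(u)=(h^{-1}+|u|)^{-d-2s}$. Put $M_x=\int\vartheta|f|\,d\bar\mu$. Since $\int\vartheta\,d\bar\mu\le Ch^{2s}$, we have $M_x\le Ch^d$.

Enlarge the radius of $K$ by one, and let $\Omega$ be the union of the cells meeting the rescaled ball. Define
$$\Phi(z)=\rho(z-x)+M_x+\int_{\Omega^c}\rho(z-u)|f(u)|\,\bar\mu(du).$$
Then $\rho*\Phi\le C\Phi$.

For $z\in\Omega$, use (7) with source $\delta_x$ and $b_0=b(z)$. Apply Lemma 2(a) to the cells of $\Omega$ meeting $B(z,r/h)$, where $r>0$ is fixed. On the other cells of $\Omega$ we have $\rho(z-u)\le C_r\vartheta(u)$. Thus, on $\Omega$,
$$N_\alpha[f]\le C_r\Phi+C\eta^{\alpha/2}\rho*(1_\Omega N_\alpha[f]).$$
Here $C$ does not depend on $r$, and $\eta$ is arbitrarily small for small $r$ and large $n$. The quantity $\Theta=\sup_\Omega N_\alpha[f]/\Phi$ is finite by (7). For suitable $r$ it satisfies $\Theta\le C_r+\Theta/2$.

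On $K_h$, the last term of $\Phi$ is at most $CM_x$. Therefore
$$N_\alpha[f](z)\le C\rho(z-x)+CM_x,$$
which proves the first claim.

If $x\in K_h$, symmetry and the first claim give $|f(u)|\le C\rho(u-x)+Ch^d$ for every $u$. Regularity and $\mu(\mathbb R^d)=h^{-d}$ give $\int\rho(u-x)\,d\bar\mu\le C$. Hence $M_x\le Ch^{d+2s}\le C\rho(z-x)$, proving the second claim. ∎

**Proof of Theorem 1.** We may take $K$ to be a ball centered at the origin that contains $S$. Let $\Omega$ be the union of the cells meeting $B(0,R'/h)$, where $R'$ is large and fixed. For $z,x\in K_h$, we claim that
$$\begin{aligned}G(z,x)={}&E_{b(z)}(z-x)-\int_\Omega E_{b(z)}(z-u)\,G(u,x)\,(b(u)-b(z))\,du\\&+o(\rho(z-x))+O(R'^{-2s}h^{d+2s}),\end{aligned}\tag{10}$$
where the $O$-constant does not depend on $R'$. Indeed, in (7), the contribution of $1_\Omega(\mu-b(u)\,du)$ is $o(\rho(z-x))$ by Lemmas 2(a) and 3. Outside $\Omega$ we have $|G(u,x)|\le Ch^d$ and $|E(z-u)|\le C|u|^{-d-2s}$, which gives the last term.

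Since $\int_\Omega\rho(z-u)|b(u)-b(z)|\,du\to0$, we obtain, uniformly and for every $s$,
$$G(z,x)=E_{b(z)}(z-x)+o(1).\tag{11}$$

Now fix a large $T$. By (8), the region where both $|u-x|>T$ and $|u-z|>T$ contributes at most $C_{R'}T^{-2s}\rho(z-x)$ to the integral in (10). The region $|u-z|\le T$ contributes $o(\rho(z-x))$.

On $|u-x|\le T$, we have $b(u)=b(x)+o(1)$. There, as $|z-x|\to\infty$, the gradient bound of Lemma 1(a) gives $E(z-u)=E(z-x)+o(\rho(z-x))$. Symmetry and (11), applied on a larger ball, give
$$\int_{|u-x|\le T}G(u,x)\,du=1/b(x)+O(T^{-2s})+o(1).$$

Choose $R'$, then $T$, then $R$ large. For $|z-x|\ge R$ and large $n$, up to an arbitrarily small multiple of $\rho(z-x)$, we find that $G(z,x)$ equals
$$E_{b(z)}(z-x)\Big(1-\frac{b(x)-b(z)}{b(x)}\Big)=\frac{b(z)}{b(x)}E_{b(z)}(z-x).$$
To the same accuracy, Lemma 1(a) identifies this with
$$\frac{h^{d+2s}J(h(z-x))}{b(x)b(z)}.$$
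For noninteger $s$, $|J(y)|\ge c|y|^{-d-2s}$ on bounded sets, so the error is small relative to this term. Since $J$ has constant sign, integration against $\Pi^h$ proves (5). ∎

**Proof of Proposition 1.** Testing (3) against $\min(w,0)\in H^1$ gives $w\ge0$. Suppose $w(y)=0$. On an interval around $y$ containing no other training state, $w-w''\ge0$. The strong maximum principle makes $w$ vanish there. The zero set is therefore open and closed. It is empty because $\Pi_n\ne0$. ∎

We next prepare the proof of Theorem 2. Let $s\ge2$ be an integer, and put $N=N_1$, $t=\log n$ and $\ell=t^3$. Fix a compact $U_0\subset U$, and a closed ball $K$ containing $S\cup U_0$ in its interior. By (7), $N[W]\le n^C$ everywhere.

Given a *base point* $z_0$, we take $b_0=b(z_0)$ in the definitions of $\mathcal L,E,\gamma,\omega$. Moving $z_0$ by $O(\ell)$ changes $b_0$ and $\gamma$ by $O(n^{-c})$. Such a move changes exponentials $e^{\gamma r}$ with $r=O(\ell)$ by a factor $1+o(1)$.

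Let $B$ be a union of cells within $100\ell$ of $z_0$, and let $\tau_B=1_B(\mu-b_0\,du)$. By Lemma 2(b), there is $c_*\in(0,c_0)$ such that, whenever $\log\Phi$ is $\gamma$-Lipschitz,
$$N[f]\le\Phi\text{ on }B\quad\Longrightarrow\quad N[E*(f\tau_B)]\le n^{-c_*}\Phi.\tag{12}$$
If $B$ misses $S_h$, then
$$W_B=W+E*(W\tau_B)$$
solves $\mathcal LW_B=0$ in the interior of $B$. We use the standard interior estimate for this elliptic equation: derivatives on a ball are bounded by a constant times the supremum on the ball whose radius is larger by one.

**Lemma 4** (Harnack inequality). *There are constants $R\ge3$ and $C$ such that $V(z)=\max\{|W(z_i)|:|z_i-z|\le R\}$ almost surely satisfies, for large $n$,*
$$V(z)\le n^Ce^{\gamma|z-z'|}V(z')\qquad(z,z'\in K_h,\ |z-z'|\le9\ell).$$
*Here the base point is $z'$.*

*Proof.* **Step 1: the kernel at distance $O(\ell)$.** Let $x$ be within $\ell$ of the base point, and let $B$ consist of the cells meeting $B(x,30\ell)$. In (7) for $G(\cdot,x)$, the contribution of $B^c$ has $N$-norm at most $n^Ce^{-\gamma\operatorname{dist}(z,B^c)}$ at $z\in B$. Take
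$$\Phi(z)=e^{-\gamma|z-x|}+n^Ce^{-\gamma\operatorname{dist}(z,B^c)}.$$
By (12), $\Theta=\sup_BN[G(\cdot,x)]/\Phi$ satisfies $\Theta\le C+n^{-c_*}\Theta$. Substituting back into (7) gives
$$N[G(\cdot,x)-E(\cdot-x)](z)\le n^{-c}e^{-\gamma|z-x|}\qquad(|z-x|\le11\ell).\tag{13}$$
The same holds for $G^{-i}$ whenever $\mu^{-i}$ is regular on a ball slightly larger than $K$.

**Step 2: resampling one point.** Fix distinct indices $i,j,k$. Condition on $\Pi_n$ and on all states except $y_i$. Suppose that $\mu^{-i}$ is regular as above, that $z_j$ is within distance one of $K_h$, and that $\omega|z_j-z_k|\le2$, with base point $z_j$.

Uniqueness in (6) gives
$$W=W^{-i}-\beta_iG^{-i}(\cdot,z_i).$$
Choose a real unit vector $(a_1,a_2)$, determined by the conditioning, with $a_1W^{-i}(z_j)+a_2W^{-i}(z_k)=0$. Put $f=a_1G^{-i}(\cdot,z_j)+a_2G^{-i}(\cdot,z_k)$. Then
$$|\beta_i|\,|f(z_i)|\le|W(z_j)|+|W(z_k)|.\tag{14}$$

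Call $z=z_j+r\theta$, with $|\theta|=1$, *admissible* if $R_0\le r\le10\ell$ and $\delta=\theta\cdot(z_j-z_k)$ satisfies $1\le\omega\delta\le2$. Along such a ray, $|z-z_k|=r+\delta+O(1/r)$, and its $r$-derivative is $1+O(r^{-2})$. By (9) and (13),
$$r^{(d-1)/2}e^{\gamma r}f(z)=\operatorname{Re}\big[A_0(a_1+a_2e^{-(\gamma+i\omega)\delta})e^{-i\omega r}\big]+\mathrm{err}(r).$$
The error and its Lipschitz constant are $O(1/R_0)+o(1)$. The amplitude is bounded below, because $\sin\omega\delta\ge\sin1$.

Fix $R_0$ large. The left side is then small only near zeros of the sinusoid, where it is monotone with slope bounded away from zero. Each ray has $O(\ell)$ such zeros. Integration in polar coordinates shows that the admissible points with $|f(z)|\le n^{-6}e^{-\gamma r}$ have volume at most $\ell^Cn^{-6}$.

The conditional density of $z_i$ is bounded there. Take a union bound over the at most $n^3$ triples and apply Borel–Cantelli. By (14), almost surely for large $n$, every such triple with admissible $z_i$ satisfies
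$$|W(z_i)|\le n^7e^{\gamma|z_i-z_j|}\big(|W(z_j)|+|W(z_k)|\big).$$

**Step 3: choosing the triple.** Enlarge $R_0$ so that it always exceeds $2+2/\omega$, and set $R=R_0+1$. Let $z_i$ attain $V(z)$, and choose $z_j$ in the cell of $z'$. If $|z_i-z_j|\le R_0$, then $V(z)\le V(z')$. Otherwise let $\theta$ be the direction of $z_i-z_j$, and choose $z_k$ in the cell of $z_j-3\theta/(2\omega)$. Then $z_i$ is admissible, and Step 2 applies. ∎

**Lemma 5.** *Let $U_1\subset\operatorname{int}K\setminus S$ be compact. Almost surely for large $n$, $V>0$ and $N[W]\le n^CV$ on $(U_1)_h$.*

*Proof.* Chaining Lemma 4 in steps of length $\ell$ gives
$$V(z)\le n^Ce^{C_1|z-z'|}V(z')\qquad(z,z'\in K_h).\tag{15}$$
Test (3) against a smooth $\chi$ supported in $K$, with $0\le\chi\le1$ and $\chi=1$ on $S$. Lemma 3 gives $\int_K|w|\le C$, so $\sum_i\beta_i\chi(y_i)=1+O(\lambda)$. Some $z_i\in K_h$ therefore has $|W(z_i)|\ge h^d/2$. By (15), $V\ge e^{-C_2/h}$ throughout $K_h$.

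Choose $r>0$ so that the $2r$-neighborhood of $U_1$ lies in $K\setminus S$, and fix $M>\max(C_1,2C_2/r)$. Given $z\in(U_1)_h$, choose $z^*$ at which $N[W](u)e^{-M|u-z|}$ reaches at least half its supremum over $B(z,r/h)$. That supremum is at least $e^{-MR-C_2/h}$, whereas $N[W]\le n^C$. Hence $|z^*-z|\le r/(2h)$.

Put $N^*=N[W](z^*)$. By the choice of $z^*$, we have $N[W]\le2e^{4M}N^*$ on $B(z^*,4)$. Let $B$ consist of the cells meeting $B(z^*,3)$. Apply (12) with constant $\Phi$, and apply the interior estimate to $W_B$. This gives
$$N^*\le C\sup_{B(z^*,2)}|W|+o(1)N^*\le CV(z^*)+o(1)N^*.$$
The second inequality holds because every cell contains a sample point. Finally, (15) gives
$$N[W](z)\le2e^{-M|z^*-z|}N^*\le n^CV(z).\qquad∎$$

**Lemma 6.** *Let the base point $z_0$ lie in $(U_0)_h$. Almost surely for large $n$, uniformly in $z_0$, there is a $\gamma$-Lipschitz function $\phi$ such that*
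$$N[W]\le n^Ce^\phi,\qquad V\ge n^{-C}e^\phi\qquad\text{on }B(z_0,\ell).\tag{16}$$
*For each fixed $D_0$, all but an $o(1)$ proportion of the points $z\in B(z_0,\ell/2)$ admit a unit vector $\theta$ with*
$$|\phi(z+v)-\phi(z)-\gamma\theta\cdot v|\le3\qquad(|v|\le D_0t).\tag{17}$$

*Proof.* Translate $z_0$ to zero, and let $B$ consist of the cells meeting $B(0,3\ell)$. Define
$$\phi(z)=\sup_{u\in B,\ |u|\ge2\ell}\big(\log N[W](u)-\gamma|z-u|\big).$$
Apply Lemma 5 on a compact neighborhood of $U_0$. Together with Lemma 4, it shows that $\phi$ is finite and that $e^\phi\le n^CV$ on $B(0,\ell)$.

For the other bound, put $\Theta=\sup_Be^{-\phi}N[W]$. By (12), $N[W-W_B]\le n^{-c_*}\Theta e^\phi$. Take a smooth cutoff $\chi$ with bounded derivatives, equal to one on $B(0,2\ell+2)$ and zero outside $B(0,2\ell+3)$. We have $\chi W_B=E*([\mathcal L,\chi]W_B)$. Moving the derivatives onto $E$ gives, for $|z|\le2\ell$,
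$$N[W_B](z)\le C\int_{2\ell+2\le|u|\le2\ell+3}e^{-\gamma|z-u|}|W_B(u)|\,du\le C\ell^d(1+n^{-c_*}\Theta)e^{\phi(z)}.$$
Here we used that $N[W]\le e^\phi$ on $B\setminus B(0,2\ell)$, by definition. It follows that $\Theta\le C\ell^d(1+n^{-c_*}\Theta)$, so $\Theta\le C\ell^d$. This proves (16).

The function $\phi(z)+\gamma|z|^2/\ell$ is convex on $B(0,\ell)$, as a supremum of convex functions. Hence, for $|z|\le\ell/2$ and $|v|=O(t)$,
$$\phi(z+v)+\phi(z-v)-2\phi(z)\ge-C|v|^2/\ell.$$
The left side is $g(z)-g(z-v)$, where $g=\phi(\cdot+v)-\phi$ satisfies $|g|\le\gamma|v|$. Its integral over $B(0,\ell/2)$ is therefore $O(|v|^2\ell^{d-1})$. By Markov's inequality, it exceeds one on a proportion $O(t^2/\ell)=o(1)$ of that ball.

Remove these exceptional sets for the $d$ coordinate vectors $v_j$ of length $\sqrt d\,D_0t$. At a remaining point $z$, choose $u$ attaining the supremum $\phi(z)$ up to an error of one. Put $\theta=(u-z)/|u-z|$. For all $|v|=O(t)$,
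$$\phi(z+v)-\phi(z)-\gamma\theta\cdot v\ge-1-o(1).$$
The second-difference bounds make the left side at most $2+o(1)$ at each $\pm v_j$. Convexity extends that upper bound to their convex hull, which contains $B(0,D_0t)$. ∎

**Lemma 7.** *Given $\kappa\in(0,1)$ and $L\ge1$, there is $L'>L$ with the following property, uniformly in the parameters of Lemma 1(b). Let $m\ge1$ be an integer and $\theta$ a unit vector. Suppose $F$ is real, $|F|\le1$ and $\mathcal L(e^{\gamma\theta\cdot z}F)=0$ on $B(0,L'm)$. Then some complex polynomial $q$ of degree at most $m$ satisfies*
$$\big|F-\operatorname{Re}(e^{i\omega\theta\cdot z}q)\big|\le\kappa^m\quad\text{on }B(0,Lm).$$

*Proof.* Rotate so that $\theta\cdot z=z_1$. A real zero $\xi$ of the symbol of the equation for $F$ satisfies
$$\gamma^2-|\xi|^2+2i\gamma\xi_1=(u+iv)^2$$
for some root $\zeta_j=u+iv$. Thus $\xi_1=uv/\gamma$, and
$$|\xi|^2-\xi_1^2=(\gamma^2-u^2)(1+v^2/\gamma^2).$$
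Since $u\ge\gamma$, this forces $\xi=\pm\omega\theta$. A bounded solution on all of $\mathbb R^d$ has Fourier transform supported on these two points. It is therefore a linear combination of $e^{\pm i\omega z_1}$.

Put $X_\pm=\partial_1\mp i\omega$. Each of the operators $X_+X_-,\partial_2,\dots,\partial_d$ annihilates those combinations. Consequently, for every $\eta>0$ there is $R_\eta$ such that each of these operators $Z$ satisfies
$$|Zf(z)|\le\eta\sup_{B(z,R_\eta)}|f|\tag{18}$$
for all complex solutions $f$ on that ball. Otherwise, interior estimates and compactness of the parameter range, with $h=0$ included, would produce a bounded solution on $\mathbb R^d$ with $Zf(0)\ne0$.

Expand $F=(2i\omega)^{-2m}(X_--X_+)^{2m}F$ binomially. Let $F_+$ collect the terms containing $X_-^m$. Let $F_-$ collect the others, all of which contain $X_+^m$. For a multi-index $\mathbf a=(a_1,\mathbf a')$ of length $m$,
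$$\partial^{\mathbf a}(e^{\mp i\omega z_1}F_\pm)=e^{\mp i\omega z_1}X_\pm^{a_1}\partial^{\mathbf a'}F_\pm.$$
Each term on the right contains $m$ operators covered by (18) and at most $2m$ other first-order factors. All these operators preserve the equation. Apply (18) to the former and the interior estimate to the latter.

With $L'=L+R_\eta+2$, the derivative is at most $(C\eta)^m$ on $B(0,Lm)$, where $C$ does not depend on $\eta$. The Taylor polynomials $q_\pm$ of $e^{\mp i\omega z_1}F_\pm$, of degree $m-1$, have error at most
$$(C\eta)^m(\sqrt d\,Lm)^m/m!\le(Ce\sqrt d\,L\eta)^m.$$
Choose $\eta$ so that this is at most $(\kappa/2)^m$. Take $q=q_++\overline{q_-}$. ∎

We also need the Remez inequality of Brudnyi and Ganzburg [12]. If $q$ is a real polynomial of degree at most $m$, and $Z$ is a subset of positive measure of a convex body $Q\subset\mathbb R^d$, then
$$\sup_Q|q|\le(4d|Q|/|Z|)^m\sup_Z|q|.\tag{19}$$
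It extends to complex $q$ by applying it to $\operatorname{Re}(e^{i\varphi}q)$ for each $\varphi$.

**Proof of Theorem 2.** For a cube $Q$, let $rQ$ denote its concentric dilation by $r$.

**Step 1: constants.** Let $A$ be the exponent in (16) plus one, and fix a small $\delta>0$. Choose $\kappa$ with $4^{d+1}de^2\sqrt\kappa\le\delta$. Put $m=\lceil\epsilon t\rceil$, where $0<\epsilon\log(1/\kappa)<c_*$. Then $n^{-c_*}$ and $\sigma$ are both $o(\kappa^m)$.

Fix an integer $j_*>2A/\epsilon$. Choose powers of two $L_0<\dots<L_{j_*}$ with $L_0\ge\delta^{-2}$, such that $L_{j+1}/2$ exceeds the constant $L'$ of Lemma 7 for $\kappa$ and $L=2\sqrt d\,L_j$. Consider nested grids whose level-$j$ cubes have side $L_jm$.

**Step 2: cubes of controlled growth.** Fix a base point $z_0\in(U_0)_h$. Take $D_0$ large, depending on $L_{j_*}$ and $\epsilon$. By Lemma 6, the top-level cubes in $B(z_0,\ell/2)$ that contain no point satisfying (17) have total volume $o(\ell^d)$.

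Let $Q^*$ be any other top-level cube in that ball, and let $\theta$ be the vector given by (17). By (16) and (17), a positive constant multiple $F$ of $e^{-\gamma\theta\cdot z}W$ satisfies
$$n^{-A}\le M(Q):=\sup_{3Q}N[F]\le n^A$$
for every grid cube $Q\subset Q^*$.

Call a grid cube $Q\ne Q^*$, with parent $Q'$, *good* if $M(Q')\le e^mM(Q)$. Every chain from level zero up to $Q^*$ contains a good cube, since otherwise $e^{mj_*}\le n^{2A}$. The maximal good cubes therefore partition $Q^*$.

**Step 3: polynomial approximation.** Let $Q$ be good, of level $j$, and normalize $F$ so that $M(Q')=1$. Write $W=\Phi F$, so that $\Phi$ is a positive multiple of $e^{\gamma\theta\cdot z}$. Let $B$ consist of the cells meeting the ball of radius $L_{j+1}m/2$ about the center of $Q$. Then $B\subset3Q'$.

By (12), $F_0=W_B/\Phi$ satisfies $N[F-F_0]=o(\kappa^m)$. Lemma 7, applied to $F_0/2$, gives a polynomial $q$ of degree at most $m$ with
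$$\big|F-\operatorname{Re}(e^{i\omega\theta\cdot z}q)\big|\le3\kappa^m\quad\text{on }4Q.\tag{20}$$
Since $M(Q)\ge e^{-m}$, the interior estimate gives $\sup_{4Q}|F_0|\ge ce^{-m}$. Hence $\sup_{4Q}|q|\ge e^{-2m}$. Applying (19) on $4Q$ yields
$$\big|\{z\in Q:|q(z)|\le\kappa^{m/2}\}\big|\le4^{d+1}de^2\sqrt\kappa\,|Q|\le\delta|Q|.\tag{21}$$

**Step 4: balance of signs.** On almost every line parallel to $\theta$, $q$ restricts to a nonzero polynomial of degree at most $m$. Each linear factor changes its argument by at most $\pi$ along the line. Thus $\arg q$ has total variation at most $\pi m$, counting jumps at real zeros.

Divide each such chord of $Q$ into periods of length $2\pi/\omega$ and one remainder. The variation of $\arg q$ exceeds $\delta$ on at most $\pi m/\delta$ periods. These periods and the remainders occupy a proportion $O(1/(\delta L_j))=O(\delta)$ of $Q$. On every other period, each of the inequalities
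$$\pm\cos(\omega\theta\cdot z+\arg q)\ge\delta$$
holds on a proportion at least $1/2-\delta$.

By (20) and (21), each set $\{z\in Q:\pm F\ge\kappa^m\}$ therefore has volume at least $(1/2-C\delta)|Q|$, with $C$ independent of $\delta$. Since $N[F]\le1$ on $3Q'$ and $\sigma=o(\kappa^m)$, the sign of $W$ is constant on each cell meeting either set.

Every cell here has $\mu$-mass $(b_0+o(1))|I|$, and the cells crossing $\partial Q$ have total volume $o(|Q|)$. Each sign is thus taken by a proportion at least $1/2-C\delta-o(1)$ of the sample points in $Q$.

**Step 5: summation.** Tile space by cubes of diameter $\ell/2$. For each tile meeting $(U_0)_h$, choose a base point in the intersection. By Step 2, all but $o(1)$ of the tile's volume, and hence of its sample points, is covered by disjoint good cubes inside it. These tiles lie in $U_h$ for large $n$, and all estimates are uniform over them.

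Sum over the tiles and let $\delta\downarrow0$. For both signs, almost surely,
$$\liminf_n\frac1n\#\{i:y_i\in U,\ \pm\beta_i>0\}\ge\frac12P(U_0).$$
Let $U_0$ increase to $U$ along a sequence. The two normalized counts sum to at most $P_n(U)\to P(U)$, so both converge to $P(U)/2$. ∎

**Proof of Theorem 3.** For integer $s$, the first claim follows from Theorem 2 and Proposition 1. For other $s$, apply Theorem 1 along a compact exhaustion of $\mathbb R^d\setminus S$.

It remains to count discarded states in $S$. By Lemma 3 and (11), there are deterministic functions $0\le r_n\le C\rho$, tending to zero pointwise, such that
$$|G(z,x)-E_{b(z)}(z-x)|\le r_n(z-x)\qquad(z,x\in S_h)$$
on the regularity event. On that event, for $y\in S$,
$$w(y)\ge\underline w_n(y):=h^{-d}\int(E_{p(y)}-r_n)\Big(\frac{y-y'}h\Big)\,\Pi_n(dy').$$

Let $f$ be the density of the absolutely continuous part of $\Pi$. The kernels $E_{p(y)}-r_n$ are dominated by $C\rho$, and their integrals tend to $1/p(y)$. For $\Pi_n=\Pi$, Lebesgue differentiation therefore gives $\underline w_n(y)\to f(y)/p(y)>0$ for almost every $y\in S$.

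For empirical $\Pi_n$, the mean of $\underline w_n(y)$ is unchanged. Its variance is at most
$$\frac C{l_nh^d}\,h^{-d}\int\rho\Big(\frac{y-y'}h\Big)\,\Pi(dy'),$$
which tends to zero for almost every $y$.

In both cases $\underline w_n$ is independent of the training states. Dominated convergence gives $\Pr(y_1\in S,\ \underline w_n(y_1)\le0)\to0$. The regularity event has probability tending to one, so the expected number of discarded states in $S$ is $o(n)$. ∎
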